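# Delegating Binary Pandora's Box Beyond Matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

In the binary model of delegated Pandora's box, an agent searches among elements that either fail or succeed with known values. The agent and a principal both bear the probing costs, and the principal commits in advance to the feasible proposals they will accept. Bechtel, Dughmi and Patel showed that this model has a constant delegation gap under a matroid constraint. We ask whether the matroid is needed.

For matchings on $n$ vertices, we show that the gap is $\Theta(1/\sqrt n)$. The impossibility holds for identical elements on a complete bipartite graph and against lottery mechanisms. It uses instances in which the principal's profit margin is exponentially small. Knapsack constraints, in contrast, have a gap of at least $1/6$.

We then give a general criterion. Take any class of downward-closed constraints that is closed under adding parallel copies of elements. Let $\mu$ be the worst-case fraction of the expected offline optimum that can be retained by a matroid contained in the constraint. The agent-agnostic gap of the class lies between $\mu/2$ and $\sqrt{2\mu}$. If the constraints are given by stable sets of graphs, the gap lies between $\mu/2$ and $2\sqrt\mu$ even when the principal knows the agent's values. In particular, interval scheduling has no constant gap.

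## 1 Introduction

We study how the feasibility constraint affects a principal's ability to delegate costly search. Our setting is the binary model of Kleinberg and Kleinberg [11], which Bechtel, Dughmi and Patel [5] extended to the selection of several elements. As an example, suppose that a firm asks an agency to fill its vacancies. An element is a pair consisting of a candidate and a position, and a costly interview reveals whether the pair is viable. The firm and the agency both bear the interview costs, but may value viable placements differently. The firm cannot watch the search. It can only announce which sets of placements it will accept.

The *delegation gap* is the worst-case ratio between what the principal can earn in this way and what they could earn by searching alone. When costs are shared at the principal's discretion, or are discounted and waived for the agent, constant gaps are proved in [5] for matroids, matchings and knapsacks alike. With the cost structure left unchanged, the only positive result there is for binary elements under a *matroid* constraint. It does not cover our example, in which the placements must form a matching.

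There are good reasons to expect that restriction to be removable. Matchings have greedy online contention resolution schemes [7], the tool behind the other results of [5]. Without delegation, Pandora's box has constant-factor algorithms for matchings [9, 17]. Without probing costs, delegation has a constant gap under every downward-closed constraint [1, 3]. We therefore ask: *under which constraints can a binary search be delegated?*

### Our Results

We first settle the two other constraints considered in [5]. Knapsacks have a gap of at least $1/6$ (Theorem 4.4). Matchings on $n$ vertices have a gap of $\Theta(1/\sqrt n)$ (Theorems 4.5 and 5.3). The impossibility uses $K_{n,n}$ with identical elements, so the two parties even agree on how to rank the matchings. It holds against the lottery mechanisms of [5] and under any tie-breaking.

The difficulty is wasted search. Suppose that a success is worth only slightly more to the principal than it costs to find. The principal then needs almost every success that the agent uncovers to be used. An agent who values successes highly, however, will keep searching whenever a better acceptable solution might exist. To stop this, the search must be arranged so that one additional success never displaces two others. We show that this is a severe restriction.

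We next give a criterion that explains both answers. An *inner matroid* of a constraint is a matroid whose independent sets are all feasible. For a class of constraints, let $\mu$ be the worst-case fraction of the expected offline optimum that the best inner matroid retains. For every class closed under parallel copies, Theorem 6.1 gives the following.

- The gap $\Gamma^{\rm ag}$ of agent-agnostic mechanisms, which do not use the agent's values, satisfies $\mu/2\le\Gamma^{\rm ag}\le\sqrt{2\mu}$.
- If the constraints are given by stable sets of graphs, the gap $\Gamma$ of mechanisms that may use the agent's values satisfies $\mu/2\le\Gamma\le 2\sqrt\mu$.

Both upper bounds improve to $O(\mu)$ when the class has a constant-factor prophet inequality. So in these two settings, a constant gap is possible only if it can be obtained by first shrinking the constraint to a matroid. As an application, interval scheduling on $n$ time slots has gap $O(\log\log n/\log n)$.

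Our impossibilities use very thin margins. In the instance on $K_{n,n}$, the values have $O(n^2\log n)$ bits, and the principal's profit is an exponentially small fraction of the value of a success. We do not determine the gap as a function of this fraction. We also leave open the characterization for general constraints when the agent's values are known.

### Additional Discussion of Related Work

The closest results are the factor $1/2$ for a single binary choice [11] and the factor $1/4$ for binary elements under a matroid [5]. Both concern a delegated form of Weitzman's problem [18]. For delegation without costs, begun in the combinatorial setting by [4], Abdi et al. obtain $1/2$ for matroids [2] and $29/70$ for all downward-closed constraints [1]. We use their matroid theorem as a black box.

Inner matroids were proposed by Milgrom [12], and studied by de Vries and Vohra [6], as approximations for deterministic optimization. Our $\mu$ is a stochastic variant of their measure. Searches that must keep every success are known as query-commit algorithms [9, 13]. They achieve constant factors for matchings, so our impossibility comes from the agent's incentives and not from commitment alone. The last step in our agent-agnostic argument is Gale's characterization of matroids [8]; see [10] for related results on families that are not downward closed. Lemma 6.6 resembles the path lemma for vertex elimination of Rose, Tarjan and Lueker [14].

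## 2 Preliminaries

### 2.1 Search Rules

A *constraint* is a downward-closed family $\mathcal I$ of subsets of a finite set $E$ that contains some nonempty set. We write $a(S)=\sum_{i\in S}a_i$, and we write $S+i$ and $S-i$ for adding and removing an element.

Each element $i$ is independently *active* with probability $p_i\in(0,1)$. Let $A$ be the set of active elements, and let $\rho=\min_{B\subseteq E}\Pr[A=B]>0$.

A *search rule* is a decision tree that probes distinct elements and learns whether each is active. When the active set is $B$, it probes a set $Q(B)$ and finds the *successes* $\sigma(B)=B\cap Q(B)$. We refer to the rule as $\sigma$. It is *committing* if $\sigma(B)\in\mathcal I$ for every $B$. If each number $a_i$ is determined by the history before $i$ is probed, then independence gives

$$\mathbb E\sum_{i\in\sigma(A)}a_i=\mathbb E\sum_{i\in Q(A)}p_ia_i. \tag{1}$$

### 2.2 Benchmarks

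Given weights $u_i>0$, define

$$\mathsf{PRO}=\mathbb E\max_{S\in\mathcal I,\,S\subseteq A}u(S),\qquad \mathsf{COM}=\max_{\sigma\text{ committing}}\mathbb E\,u(\sigma(A)),\qquad \mathsf{MAT}=\max_{\mathcal M}\ \mathbb E\max_{S\in\mathcal M,\,S\subseteq A}u(S).$$

Here $\mathcal M$ ranges over the inner matroids $\mathcal M\subseteq\mathcal I$, which may have loops. The greedy algorithm on a matroid is a committing rule, so $\mathsf{MAT}\le\mathsf{COM}\le\mathsf{PRO}$.

For a class $\mathcal C$ of constraints, let

$$\mu(\mathcal C)=\inf\frac{\mathsf{MAT}}{\mathsf{PRO}},\qquad \kappa(\mathcal C)=\inf\frac{\mathsf{COM}}{\mathsf{PRO}},$$

where the infima are over $\mathcal I\in\mathcal C$, $p$ and $u$. If $\mathcal C$ has a $\beta$-factor prophet inequality, then $\kappa\ge\beta$: probe an element only if the gambler would accept it were it active.

A *parallel extension* of $\mathcal I$ replaces each element by one or more copies. A set of copies is feasible if they come from distinct elements that form a set in $\mathcal I$. A class is *closed* if it contains the parallel extensions of its members. A *graph constraint* consists of the stable sets of a graph on $E$. Matchings in multigraphs and interval scheduling with repeated intervals are closed classes of graph constraints.

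### 2.3 A Matroid Prophet Inequality

**Theorem 2.1** ([2], Lemmas 4.1 and 4.2 and Theorem 5.3). *Let $\mathcal M$ be a matroid, and let the $Z_i$ be independent nonnegative random variables with finite positive means. There are thresholds $t_i>0$ and a matroid $\mathcal M'\subseteq\mathcal M$ with the following property. The least value $Z(B)$ of an $\mathcal M'$-basis $B$ of $\{i:Z_i\ge t_i\}$ has expectation at least $\frac12\mathbb E\max_{S\in\mathcal M}Z(S)$.*

## 3 Delegation Model

We use the binary model of [5] with its standard utilities. An active element $i$ is worth $x_i$ to the principal and $y_i$ to the agent, and an inactive element is worth nothing. Probing $i$ costs each party $c_i\ge0$. Put

$$k_i=c_i/p_i,\qquad u_i=x_i-k_i,\qquad v_i=y_i-k_i.$$

The numbers $u_i$ and $v_i$ are the two parties' cap values. As in [5], both are assumed positive.

A *solution* is a pair $(S,C)$ of disjoint sets with $S\cup C\in\mathcal I$. It reports the elements of $S$ as active and those of $C$ as inactive. We allow $C\neq\emptyset$ because proposals in [5] may contain zero outcomes. A solution is *valid* if all its elements were probed and all its reports are true.

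A *mechanism* is a compact menu of distributions over solutions, one of which is the point mass on the empty solution. The agent searches and then chooses a distribution from the menu. One solution is drawn from it, and is accepted if it is valid. This is our formalization of the lottery mechanisms of [5, Appendix A]. A menu of point masses is a deterministic single-proposal mechanism.

It suffices to consider pure strategies of the agent, each of which includes a search rule $\sigma$. Let $T\subseteq\sigma(A)$ be the set of active elements in the accepted solution, with $T=\emptyset$ after a rejection. By (1), the expected probing cost is $\mathbb E\,k(\sigma(A))$. The expected utilities of the principal and the agent are therefore

$$\mathbb E\,u(T)-\mathbb E\,k(\sigma(A)\setminus T)\qquad\text{and}\qquad \mathbb E\,v(T)-\mathbb E\,k(\sigma(A)\setminus T). \tag{2}$$

### 3.1 Delegation Gap

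Let $\mathsf{OPT}$ be the principal's optimal expected utility when searching alone. By (2), we have $\mathsf{COM}\le\mathsf{OPT}\le\mathsf{PRO}$. Let $\mathsf{DEL}$ be the principal's expected utility when the agent best responds to a given mechanism. We break the agent's ties in favor of the principal, although all our bounds hold for every best response.

**Definition 3.1.** For a class $\mathcal C$, the *delegation gap* and the *agent-agnostic delegation gap* are

$$\Gamma(\mathcal C)=\inf_{\mathcal I,p,c,x,y}\ \sup_{\text{mechanism}}\frac{\mathsf{DEL}}{\mathsf{OPT}},\qquad \Gamma^{\rm ag}(\mathcal C)=\inf_{\mathcal I,p,c,x}\ \sup_{\text{mechanism}}\ \inf_y\frac{\mathsf{DEL}}{\mathsf{OPT}}.$$

Clearly $\Gamma^{\rm ag}\le\Gamma$. As in [5], an agent-agnostic menu makes no reference to the agent's values.

## 4 Efficient Delegation

All mechanisms in this section are deterministic and agent-agnostic. We first show how to delegate through an inner matroid, and then construct inner matroids for knapsacks and matchings.

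### 4.1 Delegation Through an Inner Matroid

**Lemma 4.1.** *Suppose that the menu consists of the solutions $(S,\emptyset)$ with $S$ in an inner matroid $\mathcal M$. Then $\mathsf{DEL}$ is at least the expected minimum of $u(B)$ over the $\mathcal M$-bases $B$ of $A$.*

*Proof.* By (2), the agent's utility is at most the expected maximum $v$-weight of an independent subset of $A$. Greedy search in decreasing order of $v$ attains this bound. Hence, under any best response and in every realization, $k(\sigma(A)\setminus T)=0$ and $T$ has maximum $v$-weight. Since $v>0$, the set $T$ is a basis of $A$. By (2), the principal earns $\mathbb E\,u(T)$. ∎

**Proposition 4.2.** *Every instance has a deterministic agent-agnostic mechanism with $\mathsf{DEL}\ge\mathsf{MAT}/2$.*

*Proof.* Apply Theorem 2.1 to the best inner matroid, with $Z_i=u_i\mathbf 1[i\in A]$. Then apply Lemma 4.1 to the restriction of $\mathcal M'$ to $\{i:u_i\ge t_i\}$. ∎

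For partition matroids we use an explicit form of the classical threshold argument [15]. For $K\subseteq E$, let $\theta(K)$ be the unique solution $\theta\ge0$ of

$$\sum_{i\in K}p_i(u_i-\theta)^+=\theta.$$

Call disjoint sets $K_1,\dots,K_m$ *separated* if every subset of their union with at most one element in each $K_j$ is feasible.

**Lemma 4.3.**

*(a) If $0\le z\le p$, then $\sum_{i\in K}z_iu_i\le(1+z(K))\,\theta(K)$.*

*(b) If $K_1,\dots,K_m$ are separated, then $\mathsf{MAT}\ge\sum_j\theta(K_j)$, and some deterministic agent-agnostic mechanism has $\mathsf{DEL}\ge\sum_j\theta(K_j)$.*

*Proof.* For (a), sum the inequality $z_iu_i\le z_i\theta(K)+p_i(u_i-\theta(K))^+$ over $K$.

For (b), write $\theta_j=\theta(K_j)$ and $K_j'=\{i\in K_j:u_i\ge\theta_j\}$. Use the matroid that allows one element from each $K'_j$ and nothing else. Any basis of $A$ collects at least $\theta_j$ from $K'_j$ when $A\cap K_j'\ne\emptyset$. It collects a further $u_i-\theta_j$ when $A\cap K_j'=\{i\}$.

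Let $q=\Pr[A\cap K'_j=\emptyset]$. Since $\Pr[A\cap K_j'=\{i\}]\ge qp_i$, the expected contribution of $K_j'$ is at least $(1-q)\theta_j+q\theta_j=\theta_j$. Now apply Lemma 4.1. ∎

### 4.2 Knapsacks and Matchings

In both proofs below, $z_i$ is the probability that $i$ belongs to the set attaining the maximum in $\mathsf{PRO}$, with ties broken in a fixed way. Thus $z\le p$ and $\mathsf{PRO}=\sum_i z_iu_i$. The grouping in the first proof is in the style of Shmoys and Tardos [16].

**Theorem 4.4.** *Under a knapsack constraint, some deterministic agent-agnostic mechanism has $\mathsf{DEL}\ge\mathsf{OPT}/6$.*

*Proof.* Let the capacity be $1$, and discard elements of size $s_i>1$. We have $\sum_i s_iz_i\le1$.

The set $K$ of elements with $s_i>1/2$ has $z(K)\le1$. By Lemma 4.3, using $K$ alone earns at least $\frac12\sum_{i\in K}z_iu_i$.

Sort the other elements by nonincreasing size. Cut them into consecutive groups $K_1,K_2,\dots$, closing a group as soon as its $z$-mass reaches $2$. An element of $K_1$ has size at most $1/2$. An element of $K_{j+1}$ has size at most the $z$-weighted average size in $K_j$, which is at most $\frac12\sum_{i\in K_j}s_iz_i$. Taking one element from each group thus gives total size at most $1$, so the groups are separated. Each has $z$-mass at most $3$, so by Lemma 4.3 they earn at least $\frac14\sum_{i\notin K}z_iu_i$.

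The better of the two mechanisms earns at least $\mathsf{PRO}/6$. ∎

**Theorem 4.5.** *For matchings in a multigraph on $n$ vertices, some deterministic agent-agnostic mechanism has $\mathsf{DEL}\ge\mathsf{OPT}/(7\sqrt n)$.*

*Proof.* Color the vertices independently and uniformly with $h=\lceil\sqrt n\rceil$ colors. Let $K_j$ be the set of edges with both ends of color $j$. These sets are separated.

An edge $e$ lies in some $K_j$ with probability $1/h$. The edges that meet $e$, including $e$ itself, have $z$-mass at most $2$, and all edges together have $z$-mass at most $n/2$. Hence

$$\mathbb E[z(K_j)\mid e\in K_j]\le2+\frac n{2h^2}\le\frac52.$$

By Lemma 4.3(a) and Jensen's inequality,

$$\mathbb E\sum_j\theta(K_j)\ \ge\ \sum_e z_eu_e\cdot\frac1h\cdot\frac27\ \ge\ \frac{\mathsf{PRO}}{7\sqrt n}.$$

Fix a coloring that attains this bound and apply Lemma 4.3(b). ∎

## 5 Impossibility for Matchings

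We now show that Theorem 4.5 is tight up to a constant factor. Section 5.1 translates the agent's incentives into a combinatorial property of the search. It applies to every constraint and is used again in Section 6.

### 5.1 Thin Margins Force an Exchange Property

Fix a search rule $\sigma$. A set $S$ is *terminal* if $S=\sigma(B)$ for some $B$. The runs on $B$ and on $S$ then coincide, so $\sigma(S)=S$. A *miss* of a terminal set $S$ is an element of $Q(S)\setminus S$.

We will repeatedly use the following observation. If $i$ is a miss of $S$, then the run on $S$ and the run on $\sigma(S+i)$ agree until $i$ is probed. In particular, $i\in\sigma(S+i)$.

**Definition 5.1.** Let $\ell$ assign a positive integer *level* to each element. A miss $i$ of $S$ is *exchangeable* if $\sigma(S+i)=S+i$, or if $\sigma(S+i)=S+i-j$ for some $j\in S$ with $\ell(j)\ge\ell(i)$. A committing rule is *$\ell$-monotone* if every miss of every terminal set is exchangeable.

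**Lemma 5.2.** *Fix $\mathcal I,p,u$ and an integer $L\ge1$, and let $r$ be the largest size of a feasible set. There are costs $c$ and principal values $x$ with cap values $u$, and agent values $y^\ell$ for each $\ell:E\to[L]$, with the following property. Suppose that a best response to some mechanism, under $y^\ell$, gives the principal nonnegative utility. Then its search rule $\sigma$ satisfies:*

*(a) It is committing, and the principal's utility is at most $\mathbb E\,u(\sigma(A))$.*

*(b) Its family of terminal sets depends only on the mechanism, and not on $\ell$ or the best response.*

*(c) Each terminal set $S$ has at most $8Lr^2$ misses that are not exchangeable, and each such miss $i$ has $S+i\in\mathcal I$.*

*Proof.* Put $\varepsilon=1/(8Lr)$, $k=u(E)/(\varepsilon\rho)$ and $V=4k|E|/\rho$. Define

$$w_i=2L+1-\ell(i),\qquad c_i=p_ik,\qquad x_i=k+u_i,\qquad y^\ell_i=Vw_i.$$

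Since $V>k$, this is a legitimate instance. Each $w_i$ is an integer in $[L+1,2L]$, so every feasible set has $w(S)\le2Lr=1/(4\varepsilon)$.

By (2), nonnegative utility for the principal implies $\mathbb E|\sigma(A)\setminus T|\le u(E)/k=\varepsilon\rho$. Therefore

$$\Pr[T\ne\sigma(B)\mid A=B]\le\varepsilon\qquad\text{for every }B\subseteq E. \tag{3}$$

As $T$ is always feasible, so is $\sigma(B)$. Together with (2), this proves (a).

Call a distribution in the menu an *offer for $S$* if it draws a solution of the form $(S,C)$ with probability at least $1-\varepsilon$. The empty set has an offer, and by (3) so does every other terminal set.

*Claim. Let $D$ be an offer for $S$, and let $B\supseteq S$. Suppose that $D$ draws a solution $(S,C)$ with $C\cap B\neq\emptyset$ with probability at most $\varepsilon$. Then $w(\sigma(B))\ge w(S)$.*

Suppose not, so that $w(\sigma(B))\le w(S)-1$. Consider the following deviation. The agent runs $\sigma$ and then probes all remaining elements. If $A=B$, the agent chooses $D$, and otherwise chooses as before.

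The extra probes cost at most $k|E|$. When $A\ne B$, every solution that was valid remains valid, so the accepted value does not fall. When $A=B$, the expected accepted value rises by at least

$$V\big((1-2\varepsilon)w(S)-w(\sigma(B))\big)\ \ge\ V\big(1-2\varepsilon w(S)\big)\ \ge\ V/2.$$

The expected gain is at least $\rho V/2=2k|E|$, which exceeds the extra cost. This contradiction proves the claim.

If $S$ has an offer, the claim with $B=S$ gives $\sigma(S)=S$. The terminal sets are thus exactly the sets with an offer, which proves (b).

For (c), fix an offer $D$ for $S$. Let $\gamma_i$ be the probability that $D$ draws a solution $(S,C)$ with $i\in C$. Since $\sum_i\gamma_i\le r$, at most $r/\varepsilon=8Lr^2$ elements have $\gamma_i>\varepsilon$. Each of them has $S+i\in\mathcal I$.

For any other miss $i$, the claim gives $w(\sigma(S+i))\ge w(S)$. As $i\in\sigma(S+i)\subseteq S+i$, this says that $w(S\setminus\sigma(S+i))\le w_i$. Any two weights sum to more than $2L$. So at most one element $j$ of $S$ is lost, and it has $w_j\le w_i$, that is, $\ell(j)\ge\ell(i)$. ∎

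### 5.2 Complete Bipartite Graphs

**Theorem 5.3.** *For every $n\ge2$, there is an instance with identical elements on the matchings of $K_{n,n}$ in which every mechanism has $\mathsf{DEL}\le 5\,\mathsf{OPT}/\sqrt n$.*

*Proof.* Take the instance of Lemma 5.2 with $p_e=1/n$, $u_e=1$ and $L=1$.

We first bound $\mathsf{OPT}$. Process the left vertices in turn, and at each one probe the edges to unmatched right vertices until the first success. This rule is committing, so

$$\mathsf{OPT}\ge\sum_{j=1}^n\big(1-(1-1/n)^j\big)\ge(1-1/e)\sum_{j=1}^n\frac jn\ge0.3\,n.$$

Now consider a mechanism and a best response that give the principal nonnegative utility. By Lemma 5.2(c), a miss that meets an edge of a terminal set $S$ is exchangeable. Adding it removes only one edge of $S$, and leaves a matching. Hence

$$\text{no miss of a terminal set }S\text{ meets two edges of }S. \tag{4}$$

Let $f,f'\in S$ be distinct edges with left ends $a,a'$. We claim that there is no right vertex $b$ for which both $ab$ and $a'b$ lie in $Q(S)$. Suppose that there is one.

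If $ab=f$, then $a'b$ is a miss that meets both $f$ and $f'$, contrary to (4). The case $a'b=f'$ is symmetric. So both edges are misses, and we may assume that $ab$ is probed first. Since $a'b$ is exchangeable and meets $f'$, the set $S'=S+a'b-f'$ is terminal. The run on $S'$ agrees with the run on $S$ until $a'b$ is probed, so $ab$ is a miss of $S'$. But $ab$ meets both $f$ and $a'b$, again contrary to (4). This proves the claim.

Let $d_a$ be the number of edges probed at the left vertex $a$. By the claim, the sum of $d_a$ over the left vertices covered by $\sigma(A)$ is at most $n$.

Give the $j$th probe at each left vertex the score $j$. The successes then have total score at most $n$. Let $s=\mathbb E|\sigma(A)|$. By (1), we have $\sum_a\mathbb E\,d_a=ns$. A probe's score is known before the probe is made, so (1) and convexity also give

$$n\ \ge\ \frac1n\,\mathbb E\sum_a\frac{d_a(d_a+1)}2\ \ge\ \frac1{2n^2}\Big(\sum_a\mathbb E\,d_a\Big)^2=\frac{s^2}2.$$

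By Lemma 5.2(a), $\mathsf{DEL}\le s\le\sqrt{2n}\le5\,\mathsf{OPT}/\sqrt n$. ∎

The bound depends on the fact that a proposal is a single feasible solution. A principal who could demand the complete record of probes could enforce any committing rule by rejecting all other records.

## 6 Which Constraints Can Be Delegated?

We now prove a converse to Proposition 4.2.

**Theorem 6.1.** *Let $\mathcal C$ be a closed class of constraints, and write $\mu=\mu(\mathcal C)$ and $\kappa=\kappa(\mathcal C)$.*

*(a) We have $\mu/2\le\Gamma^{\rm ag}(\mathcal C)\le\sqrt{2\mu}$. If $\kappa>0$, then also $\Gamma^{\rm ag}(\mathcal C)\le2\mu/\kappa$.*

*(b) If $\mathcal C$ consists of graph constraints, then $\mu/2\le\Gamma(\mathcal C)\le2\sqrt\mu$. If $\kappa>0$, then also $\Gamma(\mathcal C)\le4\mu/\kappa$.*

*Proof.* The lower bounds follow from Proposition 4.2. For every $\mathcal I\in\mathcal C$, $p$ and $u$, Propositions 6.2, 6.5 and 6.7 below show that

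$$\Gamma^{\rm ag}\le\Gamma\le\frac{\mathsf{COM}}{\mathsf{PRO}},\qquad \Gamma^{\rm ag}\le\frac{2\,\mathsf{MAT}}{\mathsf{COM}},\qquad\text{and, for graph constraints,}\quad\Gamma\le\frac{4\,\mathsf{MAT}}{\mathsf{COM}}.$$

Multiplying the first inequality by the second or the third, and taking infima, gives the square-root bounds. Substituting $\mathsf{COM}\ge\kappa\,\mathsf{PRO}$ gives the others. ∎

For the rest of the section, fix a closed class $\mathcal C$, a member $\mathcal I$, and vectors $p$ and $u$. The symbols $\mathsf{PRO}$, $\mathsf{COM}$, $\mathsf{MAT}$ and $\theta$ refer to these data. The first inequality comes from giving the thin margin to the agent.

**Proposition 6.2.** $\Gamma(\mathcal C)\le\mathsf{COM}/\mathsf{PRO}$.

*Proof.* For $\delta>0$, set $c_i=p_i\delta$, $x_i=\delta+u_i$ and $y_i=\delta+\delta\rho/(2|E|)$. The agent can earn zero by doing nothing. By (2), any best response therefore has $\mathbb E|\sigma(A)\setminus T|\le\rho/2$. In every realization, then, $T=\sigma(A)$ with positive probability. So $\sigma$ is committing and $\mathsf{DEL}\le\mathsf{COM}$.

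Probing everything shows that $\mathsf{OPT}\ge\mathsf{PRO}-\delta|E|$. Let $\delta\to0$. ∎

### 6.1 From Mechanisms to Monotone Rules

Lemma 5.2(c) leaves a few exceptional misses, which arise because a proposal can certify some failures. We remove them by making many copies of each element.

Fix $N\ge2$, and let $\hat{\mathcal I}$ be the parallel extension of $\mathcal I$ on $\hat E=E\times[N]$. The copy $(e,t)$ has weight $u_e$ and is active with probability $p_e/N$. Let $\hat A$ be the set of active copies, and call $\mathbb E\,u(\sigma(\hat A))$ the *value* of a rule $\sigma$. Level functions will map $\hat E$ to $[L]$, where $L=|\hat E|$. For $\alpha\ge0$, put

$$\beta_N=\frac\alpha2\,\mathsf{COM}-\frac{(|E|+1)\,u(E)}N.$$

**Lemma 6.3.**

*(a) If $\Gamma(\mathcal C)>\alpha$, then for every level function $\ell$ there is an $\ell$-monotone rule for $\hat{\mathcal I}$ of value at least $\beta_N$.*

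*(b) If $\Gamma^{\rm ag}(\mathcal C)>\alpha$, then there are $\ell$-monotone rules for $\hat{\mathcal I}$, one for each level function $\ell$, that all have the same terminal sets. At least one of them has value at least $\beta_N$.*

*Proof.* Replace each $i=(e,t)\in\hat E$ by $m$ parallel *clones*, where $m$ will be large. The clones have the weight and level of $i$. They have a common activation probability, chosen so that at least one of them is active with probability $p_e/N$. The resulting constraint is in $\mathcal C$, and its feasible sets have size at most $|E|$. We use the instances that Lemma 5.2 provides for this constraint.

*The non-delegated utility.* An element $e\in E$ has an active clone with probability $1-(1-p_e/N)^N\in[p_e/2,\,p_e]$. The principal can simulate an optimal committing rule for $\mathcal I$ as follows. To probe $e$, probe its clones until the first success. If there is none, pretend that $e$ is active with the probability that brings its total activation probability up to $p_e$. Every real success can be kept, and each $e$ is really selected with at least half its original probability. Hence $\mathsf{OPT}\ge\mathsf{COM}/2$.

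By assumption, some mechanism earns at least $\frac\alpha2\mathsf{COM}\ge0$. In case (a) it does so for the given $\ell$, and in case (b) for all $\ell$ simultaneously. Let $\sigma^*_\ell$ be the search rules of the corresponding best responses.

*Removing the exceptions.* Choose one clone $\phi(i)$ of each $i\in\hat E$, independently and uniformly. Call $\phi$ *bad* if there are a relevant $\ell$, a set $S\subseteq\hat E$ and an element $i\notin S$ such that, for $\sigma^*_\ell$, the set $\phi(S)$ is terminal and $\phi(i)$ is a miss of it that is not exchangeable.

For a fixed triple $(\ell,S,i)$, condition on $\phi(S)$. By Lemma 5.2(c), the event has probability at most $8L|E|^2/m$. The number of triples does not depend on $m$. So for large $m$, the map $\phi$ is bad with probability at most $1/N$.

Given $\phi$, define a rule $\sigma_\ell$ on $\hat E$ by simulating $\sigma_\ell^*$ and treating every clone outside $\phi(\hat E)$ as inactive. Then $\phi(\sigma_\ell(B))=\sigma^*_\ell(\phi(B))$ for all $B$. If $\phi$ is not bad, then $\sigma_\ell$ is $\ell$-monotone. In case (b), all these rules have the same terminal sets, by Lemma 5.2(b).

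*Preserving the value.* Fix one relevant $\ell$. Let $A^*$ be the set of active clones, and let $\hat A$ be the set of $i\in\hat E$ with an active clone. Choose $\phi(i)$ uniformly among the active clones of $i$ if there are any, and among all its clones otherwise. By symmetry, $\phi$ is uniform and independent of $\hat A$.

We have $A^*=\phi(\hat A)$ unless some $i$ has two active clones. This has probability at most $\sum_{(e,t)}(p_e/N)^2\le|E|/N$. Feasible sets have weight at most $u(E)$, so by Lemma 5.2(a),

$$\mathbb E\big[\mathbf 1[\phi\text{ is not bad}]\cdot u(\sigma_\ell(\hat A))\big]\ \ge\ \mathbb E\,u(\sigma^*_\ell(A^*))-\frac{(|E|+1)\,u(E)}N\ \ge\ \beta_N.$$

Hence some $\phi$ that is not bad gives $\sigma_\ell$ value at least $\beta_N$. ∎

### 6.2 Agent-Agnostic Mechanisms

**Lemma 6.4.** *Suppose that for every bijection $\ell:\hat E\to[L]$ there is an $\ell$-monotone rule $\sigma_\ell$, and that these rules have the same terminal sets. Then the family $\hat{\mathcal M}$ of all subsets of terminal sets is a matroid.*

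*Proof.* Fix $\ell$ and a terminal set $S$. While $S$ has a miss $i$ under $\sigma_\ell$, replace $S$ by $\sigma_\ell(S+i)$. Each step either adds an element or replaces an element by one of strictly smaller level. So the process stops, and for each $t$ the number of elements of level at most $t$ never decreases.

The final set has no misses. The run on it is therefore the run on $\hat E$, and the final set equals $B_\ell=\sigma_\ell(\hat E)$. Consequently,

$$|\{i\in B_\ell:\ell(i)\le t\}|\ \ge\ |\{i\in S:\ell(i)\le t\}|\qquad\text{for all }S\in\hat{\mathcal M}\text{ and all }t.$$

Now let $I,J\in\hat{\mathcal M}$ with $|I|<|J|$. Choose $\ell$ to list $I$ first and $J\setminus I$ next. Taking $t=|I|$ gives $I\subseteq B_\ell$. Taking $t=|I\cup J|$ gives $|B_\ell\cap(I\cup J)|\ge|J|>|I|$. Hence $I+j\subseteq B_\ell$ for some $j\in J\setminus I$, which is the augmentation axiom. ∎

**Proposition 6.5.** $\Gamma^{\rm ag}(\mathcal C)\le2\,\mathsf{MAT}/\mathsf{COM}$.

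*Proof.* Let $0\le\alpha<\Gamma^{\rm ag}(\mathcal C)$. By Lemmas 6.3(b) and 6.4, there are a matroid $\hat{\mathcal M}\subseteq\hat{\mathcal I}$ and a rule of value at least $\beta_N$ whose terminal sets lie in $\hat{\mathcal M}$.

Two copies of the same element that are not loops are parallel in $\hat{\mathcal M}$. So the projections to $E$ of the sets in $\hat{\mathcal M}$ form an inner matroid of $\mathcal I$. The projection of $\hat A$ contains each $e$ independently with probability at most $p_e$. Hence $\beta_N\le\mathsf{MAT}$. Let $N\to\infty$ and then $\alpha\to\Gamma^{\rm ag}(\mathcal C)$. ∎

### 6.3 Graph Constraints with Known Agent Values

Now let $\mathcal I$ consist of the stable sets of a graph $G$. Then $\hat{\mathcal I}$ consists of the stable sets of the graph $\hat G$ in which two copies are adjacent when their elements are equal or adjacent. We have only one level function to work with, and we choose $\ell(e,t)=t$.

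**Lemma 6.6.** *Every terminal set $S$ of an $\ell$-monotone rule has the following properties.*

*(a) No two elements of $S$ are joined by a path in $\hat G[Q(S)]$.*

*(b) If $X\subseteq Q(S)$ is connected in $\hat G$, then the element of $X$ probed last has the largest level in $X$.*

*Proof.* For (a), take a shortest such path over all terminal sets $S$, with ends $f,f'\in S$. Its interior is nonempty because $S$ is stable, and consists of misses by minimality. Let $h$ be the interior element probed last. The terminal set $S'=\sigma(S+h)$ contains $h$ and at least one of $f$ and $f'$. The other interior elements are probed before $h$, so they lie in $Q(S')$. This gives a shorter path between two elements of $S'$, a contradiction.

For (b), use induction on $|X|$, and let $f$ be the element of $X$ probed last. If $f$ is a miss, replace $S$ by $\sigma(S+f)$, which does not change the run before $f$ is probed. We may thus assume that $f\in S$. By (a), the other elements of $X$ are misses.

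Let $Y$ be a component of $X-f$, and let $h$ be its element probed last. By induction, $h$ has the largest level in $Y$. The set $S'=\sigma(S+h)$ contains $h$ and has $Y\subseteq Q(S')$. Since $Y$ is adjacent to $f$, part (a) shows that $f\notin S'$. So $f$ is the element that $h$ displaces, and $\ell(f)\ge\ell(h)$. ∎

**Proposition 6.7.** *If $\mathcal I$ is a graph constraint, then $\Gamma(\mathcal C)\le4\,\mathsf{MAT}/\mathsf{COM}$.*

*Proof.* Let $0\le\alpha<\Gamma(\mathcal C)$, and take the $\ell$-monotone rule $\sigma$ from Lemma 6.3(a). Write $Q=Q(\hat A)$ and define

$$U_t=\{e\in E:(e,s)\in Q\text{ for some }s<t\}.$$

Call a probe $(e,t)\in Q$ *repeated* if $e\in U_t$. In that case let $K(e,t)$ be the component of $e$ in $G[U_t]$. At most one probed copy of each element is not repeated.

We first show that the history before a probe $(e,t)$ determines whether it is repeated and, if so, the set $K(e,t)$. Suppose that it is repeated. For each element of $K(e,t)$, choose a probed copy of level less than $t$. Together with $(e,t)$, these copies form a connected set in which $(e,t)$ alone has the largest level. By Lemma 6.6(b), they are all probed before $(e,t)$. So computing $U_t$ from the earlier probes only gives the same status for $(e,t)$ and the same component.

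Next, by Lemma 6.6(a), distinct successes lie in distinct components of $\hat G[Q]$. The sets $K(e,t)$ of the repeated successes are therefore pairwise disjoint and have no edges between them, so they are separated. By (1) and Lemma 4.3(b),

$$\mathbb E\sum_{(e,t)\text{ repeated}}\frac{p_e}N\,\theta(K(e,t))\ =\ \mathbb E\sum_{\substack{(e,t)\in\sigma(\hat A)\\ \text{repeated}}}\theta(K(e,t))\ \le\ \mathsf{MAT}. \tag{5}$$

Now fix a realization and a level $t$. For a component $K$ of $G[U_t]$, let $X_K=\{e\in K:(e,t)\in Q\}$. Apply Lemma 4.3(a) with $z$ equal to $p$ on $X_K$ and zero elsewhere. This gives

$$\sum_{e\in X_K}p_eu_e\ \le\ \theta(K)+\sum_{e\in X_K}p_e\,\theta(K).$$

The components of $G[U_t]$ are also separated, so $\sum_K\theta(K)\le\mathsf{MAT}$. Sum the last display over $K$, average over $t\in[N]$, and take expectations. Using (5), we obtain

$$\mathbb E\sum_{(e,t)\text{ repeated}}\frac{p_e}N\,u_e\ \le\ 2\,\mathsf{MAT}.$$

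By (1), the value of $\sigma$ is the same expected sum taken over all probes. The probes that are not repeated contribute at most $u(E)/N$. Hence $\beta_N\le2\,\mathsf{MAT}+u(E)/N$. Let $N\to\infty$ and then $\alpha\to\Gamma(\mathcal C)$. ∎

**Corollary 6.8.** *Consider selecting disjoint intervals on a line of $n$ time slots, where the same interval may occur as several elements. The delegation gap is $O(\log\log n/\log n)$.*

*Proof.* Let $h=\lfloor\log_2n\rfloor$. After rescaling, take as elements the dyadic subintervals of $[0,1)$ of lengths $1,\frac12,\dots,2^{1-h}$. Let $p_i=1/h$, and let $u_i$ be the length of $i$.

Probe the intervals from longest to shortest, skipping those that lie inside a success. This rule is committing, and it covers each point with probability $1-(1-1/h)^h$. Hence $\mathsf{COM}\ge1/2$.

In an inner matroid, the inclusion-maximal intervals that are not loops are disjoint. Let $J$ be one of them. Every other interval inside $J$ is a loop or is parallel to $J$, so an independent set contains at most one interval inside $J$. The expected length of the longest active interval inside $J$ is at most

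$$|J|\sum_{j\ge0}2^{-j}\min\{1,2^j/h\}\ \le\ |J|\cdot\frac{\log_2h+3}h.$$

Hence $\mathsf{MAT}\le(\log_2h+3)/h$, and Proposition 6.7 applies. ∎

## 7 Open Questions

- Does Theorem 6.1(b) extend to every closed class? Equivalently, can knowing the agent's values turn a vanishing gap into a constant one? Our proof relies on conflicts being pairwise.
- Are the square roots in Theorem 6.1 necessary? They matter only for classes with $\kappa=0$ or $\kappa$ small.
- How does the gap for matchings depend on the margin $\min_i u_i/x_i$? In particular, is the gap still polynomially small when the margin is at least $1/\mathrm{poly}(n)$?
- A full record of the search lets the principal enforce any committing rule. How many certified failures, beyond those that fit inside a feasible solution, are needed to restore a constant gap for matchings?

## References

[1] H. Abdi, K. Banihashem, M. Hajiaghayi, and D. Mittal. Improved downward-closed delegation bounds. arXiv:2611.33095, 2026.

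[2] H. Abdi, K. Banihashem, M. Hajiaghayi, and D. Mittal. Optimal matroid prophets against almighty adversaries and delegation. arXiv:2611.30933, 2026.

[3] K. Banihashem, M. Hajiaghayi, P. Krysta, and S. Shin. Delegated choice with combinatorial constraints. In *EC*, 2025.

[4] C. Bechtel and S. Dughmi. Delegated stochastic probing. In *ITCS*, 2021.

[5] C. Bechtel, S. Dughmi, and N. Patel. Delegated Pandora's box. In *EC*, 2022. arXiv:2202.10382.

[6] S. de Vries and R. V. Vohra. Matroidal approximations of independence systems. arXiv:1906.06217, 2019.

[7] M. Feldman, O. Svensson, and R. Zenklusen. Online contention resolution schemes. In *SODA*, 2016.

[8] D. Gale. Optimal assignments in an ordered set: an application of matroid theory. *Journal of Combinatorial Theory*, 4, 1968.

[9] B. Gamlath, S. Kale, and O. Svensson. Beating greedy for stochastic bipartite matching. In *SODA*, 2019.

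[10] P. Helman, B. M. E. Moret, and H. D. Shapiro. An exact characterization of greedy structures. *SIAM Journal on Discrete Mathematics*, 6, 1993.

[11] J. Kleinberg and R. Kleinberg. Delegated search approximates efficient search. In *EC*, 2018.

[12] P. Milgrom. *Discovering Prices: Auction Design in Markets with Complex Constraints*. Columbia University Press, 2017.

[13] M. Molinaro and R. Ravi. The query-commit problem. arXiv:1110.0990, 2011.

[14] D. J. Rose, R. E. Tarjan, and G. S. Lueker. Algorithmic aspects of vertex elimination on graphs. *SIAM Journal on Computing*, 5, 1976.

[15] E. Samuel-Cahn. Comparison of threshold stop rules and maximum for independent nonnegative random variables. *Annals of Probability*, 12, 1984.

[16] D. B. Shmoys and É. Tardos. An approximation algorithm for the generalized assignment problem. *Mathematical Programming*, 62, 1993.

[17] S. Singla. The price of information in combinatorial optimization. In *SODA*, 2018.

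[18] M. L. Weitzman. Optimal search for the best alternative. *Econometrica*, 47, 1979.
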